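# Universal Computation by Three Interacting Memory Patterns in Layered Associative Networks with Instantaneous Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a layered associative network of leaky integrate-and-fire neurons, memory patterns travel as pulse packets, and one packet can extinguish another that follows it. We determine how much this interaction can compute when the couplings are the fixed Hebbian couplings of $p$ random patterns and only the input train is chosen. We begin with infinitely wide layers, instantaneous synapses and no noise. First, for $p\le2$, we show that the fate of all packets of an eventually periodic input is decidable, given a margin between the potentials and the threshold. Second, for $p\ge3$ and an explicit open range of threshold and reset values, we show that the network is universal. Inputs of polynomial length evaluate arbitrary Boolean circuits, and eventually periodic inputs run arbitrary two-counter machines. Hence it is undecidable, even with a margin, whether a packet marked in each period ever dies out. Finally, for $p=3$, we show that the machine simulations persist indefinitely under sufficiently weak noise. With $\alpha$-function synapses and $N$ neurons per layer, they persist with high probability to a depth proportional to $\alpha$, provided that depth times duration is below an exponential in $N$. The construction requires very precise input timing.

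## I. Introduction

What a cortical circuit can do with precisely timed spikes is a basic question of neural coding. The synfire chain [1] explains how such spikes can be transmitted: a synchronous volley, or pulse packet, passes stably through a feed-forward network [2, 3]. It has also been proposed that interactions between packets are a means of computation [4].

Ishibashi, Hamaguchi and Okada [5] studied these interactions in a layered network of leaky integrate-and-fire (LIF) neurons that stores random patterns by the Hebb rule. They found that a preceding packet can split, truncate or extinguish the next one, according to the interval between them. They also showed that for two patterns the network separates into two independent channels, and noted that this separation fails for three. Their sequel [6] closes by asking how packet propagation could be used to process information.

Neural networks with suitable connections are known to be powerful. Designed spiking networks simulate Turing machines [7, 8], designed symmetric networks simulate convergent binary networks [9], and synfire rings can be wired into finite automata [10]. Random networks with plasticity and control signals can be trained to simulate Turing machines [11]. In all these results the machine is built into the connections. The network of Ref. [5] offers no such freedom. Its neurons are identical, it has no feedback, plasticity or adjustable delays, and its couplings only pass each random pattern on to the next layer. We know of no earlier universality result for such a network.

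In this paper we show that it is nevertheless universal, with the program contained in the input train, and that three patterns are exactly what is needed. In the limit of wide layers, instantaneous synapses and zero noise, we consider a natural prediction problem for eventually periodic inputs with a margin. It is decidable for $p\le2$ (Theorem 1). It is undecidable for $p\ge3$ under condition (4) below (Theorem 2). For $p=3$ the simulation tolerates weak noise, and any finite part of it is carried out by finite layers with sufficiently fast $\alpha$-function synapses (Theorem 3).

The data are represented by the layers on which packets die. Representing data by the times of irreversible events is an idea from race logic [12] and from freezing cellular automata, where a designed local rule can simulate counter machines [13]. Here the local rule is given, and the main task is to obtain the necessary operations from it.

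We define the network in §II and reduce it to sublattices in §III. Section IV treats one or two patterns (§IV A), three patterns (§IV B), and the effects of noise, finite size and finite synaptic time (§IV C). Section V discusses the results and their limits.

## II. Layered Associative Network

Each layer $l=1,2,\dots$ has $N$ neurons. Neuron $i$ carries a vector $\boldsymbol\xi^l_i\in\{\pm1\}^p$ of pattern bits, and these vectors are independent and uniform. The coupling from neuron $j$ on layer $l-1$ to neuron $i$ on layer $l$ is $\boldsymbol\xi^l_i\cdot\boldsymbol\xi^{l-1}_j/N$. With spike times $t^l_{i,n}$, the overlap vector is

$$\mathbf m^l(t)=\frac2N\sum_i\boldsymbol\xi^l_i\sum_n\delta(t-t^l_{i,n}).\tag{1}$$

The membrane potential starts from $0$ and obeys

$$dV^l_i=-V^l_i\,dt+4\,\boldsymbol\xi^l_i\cdot(K_\alpha*\mathbf m^{l-1})\,dt+\sigma\,dW^l_i,\tag{2}$$

where $K_\alpha(t)=\alpha^2te^{-\alpha t}$ for $t\ge0$ and the $W^l_i$ are independent Wiener processes. A neuron fires when $V\ge\theta$. It then ignores all input for a time $\rho$ and restarts from $r$. We always assume $\theta>0$, $r<\theta$ and $\rho>0$.

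The value $\alpha=\infty$ denotes instantaneous synapses, $K_\infty=\delta$, as in Ref. [14]. In that case simultaneous inputs are added before the threshold is tested.

These are the equations of Ref. [5] in convenient units. Time is measured in units of the membrane time constant $\tau$. The potential is measured from $V_0=V_{\rm rest}+\tau I_0/C$ in units of $\beta/8C$, where $I_0$ is the background current, $C$ the capacitance and $\beta$ the synaptic strength.

The input, which we call the *cue*, is a train of sharp activations on a virtual layer:

$$\mathbf m^0(t)=\sum_{k\ge1}\mathbf a_k\,\delta(t-t_k),\qquad 0<t_1<t_2<\cdots.\tag{3}$$

Components of $\mathbf a_k$ may be negative, since the Hebb rule stores each pattern together with its reverse.

For three or more patterns we assume

$$1<\theta<3,\qquad re^{\rho}>\theta-3.\tag{4}$$

A complete memory pattern delivers pulses of size $\pm4$. The first condition thus says that the overlap needed to ignite a resting layer lies between $1/4$ and $3/4$. The second excludes very deep resets, and it follows from the first when $r\ge0$.

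The neuron of Ref. [5] has $\rho=0.1$ and $V_{\rm reset}=V_{\rm rest}$. If $V_0$ is at most halfway from rest to threshold, then $r\ge-\theta$, and (4) holds whenever $\beta$ is such that $1<\theta<1.42$. We do not claim that this interval contains the value of $\beta$ simulated there.

## III. Sublattice Method

The neurons of a layer that share a vector $\boldsymbol\xi$ form a *sublattice*, and they receive the same current. For $N=\infty$, Eq. (1) is replaced by $\mathbf m^l=2^{1-p}\sum_{\boldsymbol\xi}\boldsymbol\xi\,\nu^l_{\boldsymbol\xi}$, where $\nu^l_{\boldsymbol\xi}$ is the mean firing rate of Eq. (2). This is the Fokker–Planck description.

We call the case $N=\infty$, $\sigma=0$, $\alpha=\infty$ the *pulse model*. In it, each sublattice acts as one neuron and can fire only at the times $t_k$. Let $A^l_k$ be the set of sublattices that fire at $t_k$ on layer $l$. This set is the $k$th *packet*. At time $t_k$, sublattice $\boldsymbol\eta$ on layer $l+1$ receives the pulse

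$$2^{3-p}\sum_{\boldsymbol\xi\in A^l_k}\boldsymbol\eta\cdot\boldsymbol\xi,\tag{5}$$

and on layer 1 it receives $4\boldsymbol\eta\cdot\mathbf a_k$.

If $p>3$ and the cue involves only the first three patterns, then firing depends only on the first three bits and the other overlaps vanish. The dynamics is then that of $p=3$.

The *loss layer* of packet $k$ is the first $l$ with $A^l_k=\emptyset$, or $\infty$ if there is none. The packet is *lost* if its loss layer is finite. By Eq. (5), a lost packet never returns.

A cue has *margin* $\gamma>0$ if, on every layer and at every $t_k$, the potential of each nonrefractory sublattice after the pulse differs from $\theta$ by at least $\gamma$. A cue is *eventually periodic* if the sequence $(\mathbf a_k,t_{k+1}-t_k)$ is eventually periodic.

**Loss problem.** We are given an eventually periodic cue, a margin that it is promised to have, and one marked position in its period. Is the marked packet lost in some period?

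In this problem $\theta$, $r$, $e^\rho$, $\gamma$, $\mathbf a_k$ and $e^{t_k-t_{k+1}}$ are rational. The margin ensures that the answer does not depend on arbitrarily close threshold comparisons.

## IV. Results

### A. Activation of one or two memory patterns

We first show that the interaction of at most two patterns is completely predictable.

**Theorem 1.** *Consider the pulse model with $p\le2$ and an eventually periodic cue with a margin. There is an integer $Q$ such that, on each residue class of $k$ modulo $Q$, the loss layer of packet $k$ is eventually infinite or eventually an affine function of $k$. The loss problem for $p\le2$ is decidable.*

*Proof.* **Step 1: channels.** For $p\le2$, the pulse (5) equals $4$ if $\boldsymbol\eta$ fired, minus $4$ if $-\boldsymbol\eta$ fired. Each pair $\{\boldsymbol\eta,-\boldsymbol\eta\}$ is therefore an independent channel, as observed in Ref. [5]. The loss layer is the maximum over the channels, so it suffices to study one.

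Only a positive pulse can cause a spike. Hence at most one member of the channel fires at $t_k$ on layer 1. If one does, we call it the *sign* of $k$, and only it can fire at $t_k$ on later layers. Let $d_k$ be the first layer on which neither member fires at $t_k$.

**Step 2: a local rule.** Let $\delta_0$ be the shortest interval of the cue. All potentials are bounded in modulus by a computable constant $B$. Choose $W$ with $W\delta_0>\rho$ and $Be^{\rho-W\delta_0}<\gamma$.

We can decide whether a sublattice fires at $t_k$ as follows. If it fired at one of $t_{k-W},\dots,t_{k-1}$, integrate its input from the last such spike. Otherwise, integrate from the value $0$ at time $t_{k-W}+\rho$, or at time $0$ if $k\le W$. The error is less than $\gamma$, so the decision is correct.

Each layer is thus a finite automaton driven by the preceding layer, and its firing sequence is eventually periodic in $k$. In particular, so is the set of indices with a given sign and a given finite value of $d_k$.

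**Step 3: every loss is triggered by a recent one.** Suppose that $3\le d=d_k<\infty$. Let $j$ be the last index in $[k-W,k-1]$ that has the sign of $k$ and satisfies $d_j\ge d-1$. We claim that $j$ exists and that $d_j\le d$.

Otherwise, the local rule for $k$ starts from the same time and value on layers $d-1$ and $d$. On both layers, the sublattice then receives only negative pulses until it receives $+4$ at $t_k$. The negative pulses on layer $d$ are a subset of those on layer $d-1$. Since the sublattice fires on layer $d-1$, it also fires on layer $d$, a contradiction.

Call $j$ the *parent* of $k$. Passing to the parent lowers the index by between $1$ and $W$, and lowers the value by $0$ or $1$. All skipped indices of the same sign have smaller values. Repeating this step, we eventually reach the value $2$.

Put $H=W+3$, and call $k$ *late* if $H\le d_k<\infty$. The chain of parents of a late index has more than $W$ steps. Therefore

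$$k\text{ late}\ \Longrightarrow\ d_i\le d_k\ \text{ for all } i\in[k-W,k]\text{ with the sign of }k.\tag{6}$$

**Step 4: growth of the late values.** Fix a sign. Suppose that $d_k=H$ for infinitely many $k$ of that sign. By Step 2, the gaps between these indices, including the first gap, are at most some $G$. A chain of parents cannot jump over $[k-W,k]$, where by (6) all values are at most $H$. Hence all finite values of that sign are at most $H+G$.

Suppose instead that $d_k=H$ only finitely often. Then every sufficiently large late $k$ has a late parent $j$. Let $i$ be the last late index of that sign before $k$, so that $k-W\le j\le i<k$. By (6),

$$d_k-1\le d_j\le d_i\le d_k.$$

Thus, for each sign, either the finite values are bounded, or the late values eventually increase in steps of $0$ or $1$ and tend to infinity. In the second case, let $g_+$ or $g_-$ denote the most recent late value.

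**Step 5: one counter.** For $l\ge2$, the local rule sees the preceding $W$ indices only through the truth values of $d_i\ge l$ and $d_i>l$. So if $d_k\ne1$, it is one of $2$, $\infty$, $d_i$ or $d_i+1$. Which one is determined by the order relations among these numbers and by the phase of $k$ in a common eventual period of the cue and the signs.

Record that phase and the preceding $W$ values. Record the late values of an unbounded sign relative to $g_\pm$, and all other values exactly. By Step 4 there are finitely many records. For large $k$, the next record and the increments of $g_\pm$ are determined by the present record. If both signs are unbounded, they also depend on $g_+-g_-$, truncated to $[-W-3,W+3]$.

If this difference lies in that interval infinitely often, a record and a difference recur together. Otherwise the truncated difference is eventually constant, and the record evolves autonomously. In all cases the records and increments are eventually periodic, which proves the first assertion.

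**Step 6: decision.** Enumerate all finite descriptions of eventually periodic signs and of values $d_k$ of the stated form. Whether a description satisfies the local rule for all $k$ and $l$ is a first-order statement about integers with addition and order. Such statements are decidable by Presburger's theorem [15]. The local rule has a unique solution, so the search ends with the true one, and the answer can be read from it. ∎

Step 3 identifies the obstacle to computation: within a channel, a loss must trigger the next one within one layer. With three patterns, a packet can wait arbitrarily many layers for a signal from other sublattices.

### B. Activation of three memory patterns

A *segment* is a finite piece of a cue, and we denote successive presentation by juxtaposition. A two-counter machine is a finite program that increments, decrements and tests for zero two nonnegative integers. Such machines simulate all Turing machines. In particular, there is one for which halting from given initial counters is undecidable [16].

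**Theorem 2.** *Consider the pulse model with $p\ge3$, and assume (4).*

*(a) For every Boolean circuit with $m$ inputs and $g\ge m$ gates of fan-in at most two, there are segments $S,U_1,\dots,U_m,P$ with $O(g^4)$ packets in total. Only $P$ depends on the gates, and one packet of $P$ is marked. Present $S$, then those $U_i$ whose input bit is $1$, and then $P$. The marked packet is lost if and only if the circuit outputs $1$.*

*(b) For every two-counter machine there are segments $S,U,P$, with one packet of $P$ marked, such that the cues*

$$S\,U^n\,P\,P\,P\cdots\qquad(n\ge1)$$

*have a common margin. For $n=2^a3^b$, a marked packet is lost if and only if the machine halts from the counters $(a,b)$.*

*Consequently, the loss problem is undecidable for each $p\ge3$ and each fixed rational $\theta,r,e^\rho$ satisfying (4).*

We first make packets die in a prescribed order, then operate on their loss layers, and finally assemble the machine. By §III we may take $p=3$.

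#### 1. Successive loss of packets

Six of the eight sublattices form a hexagon,

$$\mathbf u_0=(+,+,+),\quad \mathbf u_1=(-,+,+),\quad \mathbf u_2=(-,-,+),\quad \mathbf u_{b+3}=-\mathbf u_b.$$

They satisfy $\mathbf u_b\cdot\mathbf u_{b+1}=1$ and $\mathbf u_b\cdot\mathbf u_{b+2}=-1$. Put $\mathbf z_b=(-1)^b(+,-,+)$. We use two kinds of packet: the *carrier* $\{\mathbf u_b\}$ and the *primer* $\{-\mathbf u_b,-\mathbf z_b\}$. They are mixed states of three and of two patterns, respectively. A packet $A$ is presented by taking $\mathbf a_k=\frac14\sum_{\boldsymbol\xi\in A}\boldsymbol\xi$.

By Eq. (5), the pulses are as follows.

| Receiver | $\mathbf u_b$ | $\mathbf u_{b\pm1}$ | $\mathbf u_{b\pm2}$ | $-\mathbf u_b$ | $\mathbf z_b$ | $-\mathbf z_b$ |
|---|---|---|---|---|---|---|
| From the carrier | $3$ | $1$ | $-1$ | $-3$ | $1$ | $-1$ |
| From the primer | $-4$ | $0$ | $0$ | $4$ | $-4$ | $4$ |

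The zeros express the two-pattern independence of Ref. [5]. The entries $\pm1$ express its failure for three patterns. We need both.

Our cues consist of *blocks* $b=0,1,2,\dots$. Block $b$ has $n_b\ge1$ carriers $\{\mathbf u_b\}$. The carriers of the whole cue come at times $\Delta,2\Delta,\dots$, and we write $\varepsilon=e^{-\Delta}$. The $j$th carrier of a block is preceded by its primer at a lag $\delta_j$.

Let $D_b(l)$ be the number of carriers of block $b$ that are absent on layer $l$, with $D_b(0)=0$. Write $n',D'$ for block $b-1$ and $n'',D''$ for block $b-2$, counting missing blocks as empty. To each carrier we assign one of the following *tests*:

- $T(a)$, for $0\le a\le n'$, holds at $l$ if $D'(l)\ge a$.
- $T(a,h)$, for $1\le a\le n'$ and $1\le h\le n''$, holds at $l$ if $D'(l)>a$, or if $D'(l)=a$ and $D''(l)<h$.

**Lemma 1.** *Assume (4), and let $\varepsilon$ be small enough in terms of $\theta,r,\rho$. For any assignment of tests there are lags such that only primers and carriers fire, no primer is lost, and the loss layers $x_1,x_2,\dots$ of the carriers of each block obey*

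$$x_j=1+\min\{l\ge x_{j-1}:\ \text{test } j\text{ holds at }l\},\qquad x_0=0,\tag{7}$$

*with $\min\emptyset=\infty$. The lags of a block depend only on its tests, on $n'$, and, if a test $T(a,h)$ occurs, on $n''$. No lag equals $\rho$. If the block lengths are bounded, the cue has a margin that depends only on the bound and on $\varepsilon,\theta,r,\rho$.*

*Proof.* Constants in $O(\cdot)$ depend only on $\theta,r,\rho$. Put $G_n(a)=\sum_{i=a+1}^n\varepsilon^{n-i}$, and give each test a cut value

$$c=\begin{cases}3&\text{for }T(0),\\ G_{n'}(a)+\tfrac12\varepsilon^{n'-a}&\text{for }T(a),\ a\ge1,\\ G_{n'}(a)-\varepsilon^{n'}\big[G_{n''}(h)+\tfrac12\varepsilon^{n''-h}\big]&\text{for }T(a,h).\end{cases}$$

With $c_j$ the cut of the $j$th carrier, define the lags by

$$4e^{-\delta_1}=3-\theta+\varepsilon c_1,\qquad 4e^{-\delta_j}=(3-\theta)(1-\varepsilon)+\varepsilon^j(c_j-c_{j-1})\quad(j\ge2).\tag{8}$$

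Then $\delta_j=\ln[4/(3-\theta)]+O(\varepsilon)$, and

$$4\sum_{i\le j}e^{-\delta_i}\varepsilon^{j-i}=3-\theta+\varepsilon^jc_j.\tag{9}$$

We use induction on the layer. Suppose that layer $l-1$ emits all primers, all carriers except the first $D_b(l-1)$ of each block $b$, and nothing else.

On layer $l$ all potentials are $O(1)$. Each primer follows a silence of length $\Delta-O(1)$. Just before it, no sublattice is refractory and all potentials are $O(\varepsilon)$. By the table, exactly the two members of the primer fire.

At the following carrier, the sublattices that receive $+1$ reach at most $1+O(\varepsilon)<\theta$. Those that receive a negative pulse cannot fire. Only the response of $\mathbf u_b$ remains to be found.

Let $E$ be the potential of $\mathbf u_b$ just after the last carrier time of block $b-1$, with $E=0$ for $b=0$. During blocks $b-2$ and $b-1$, this sublattice does not fire and receives nothing from the primers. It receives $-1$ from each surviving carrier of block $b-2$, and $+1$ from each surviving carrier of block $b-1$. Hence, with $D',D''$ taken at $l-1$,

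$$E=G_{n'}(D')-\varepsilon^{n'}G_{n''}(D'')+O(\varepsilon^{n'+n''}).\tag{10}$$

Now $G_n(a-1)-G_n(a)=\varepsilon^{n-a}\ge\varepsilon^{n-1}$. So one step in $D'$ outweighs the last two terms of (10), and one step in $D''$ outweighs the error term. Comparing (10) with the cuts gives

$$E<c_j\iff\text{test } j\text{ holds at }l-1.\tag{11}$$

Moreover, $|E-c_j|\ge\varepsilon^{n'}$ for a test $T(a)$, and $|E-c_j|\ge\varepsilon^{n'+n''}$ for a test $T(a,h)$.

Let $j=D_b(l-1)+1$ be the first carrier of the block that arrives, if there is one. Earlier in the block, $\mathbf u_b$ has received only primers. By (9), the carrier raises its potential to

$$\theta+\varepsilon^j(E-c_j).$$

By (11), this carrier is lost on layer $l$ exactly when its test holds at $l-1$.

Each later carrier raises the potential, by (8), to

$$\theta+\varepsilon(V'+3-\theta)+O(\varepsilon^2).$$

Here $V'=re^\rho$ if the preceding carrier caused a spike, and $V'=\theta+O(\varepsilon)$ if the preceding carrier was number $j$ and failed. By (4), the result exceeds $\theta$ by an amount of order $\varepsilon$ in both cases. All later carriers therefore survive on layer $l$.

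This completes the induction and proves (7). The same estimates give the margin. Finally, a sufficiently small rational change of $c_1,c_2,\dots$, made in turn, makes every lag different from $\rho$ and preserves (11) with half the stated gaps. ∎

We take $\varepsilon$ rational. For rational $\theta$, all the factors $e^{t_k-t_{k+1}}$ are then rational.

#### 2. Operations on loss layers

The *state* of a block is the vector $x_1<\dots<x_n$ of its loss layers, considered up to a common shift. We write $[\,\cdot\,]$ for the truth value $0$ or $1$.

By (7), a test $T(a)$ with $a\ge1$ in the next block returns, after a shift by one is suppressed, the larger of $x_a$ and the previous new entry plus one. Thus $T(1),\dots,T(n)$ copies the state. Repeating $T(i)$ produces the run $x_i,x_i+1,x_i+2,\dots$.

Each of the following operations takes at most two blocks. Here $s\ge1$ is a constant, and conditions on nonexistent entries are void.

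1. *Delete entries.* Omit their tests.
2. *Insert $x_i+s$, provided $x_i+s<x_{i+1}$.* Produce the run up to $x_i+s$ and delete its interior.
3. *Replace $x_{i+1}$ by $\max(x_{i+1},x_i+s)$, provided $x_i+s<x_{i+2}$.* Produce the run up to $x_i+s-1$ and continue with $T(i+1),\dots,T(n)$. Then delete the run, except for $x_i$.
4. *Replace $x_{i+1}$ by the two entries $x_i+s+\chi$ and $x_i+s+2$, where $\chi=[x_{i+1}\le x_i+s+1]$, provided $x_i+s+2<x_{i+2}$.*

For operation 4, the first block uses $T(i)$ a total of $s+3$ times, omits $T(i+1)$, and copies the other entries. Its entries numbered $i,\dots,i+s+2$ are $x_i+1,\dots,x_i+s+3$. The second block has the tests

$$T(1),\dots,T(i),\quad T(i+s,\,i+1),\quad T(i+s+2),\quad T(i+s+3),\dots$$

up to the last entry of the first block. The test $T(i+s,i+1)$ first holds at $l=x_i+s+1$ if $x_{i+1}>l$, and one layer later otherwise. It therefore yields $x_i+s+2+\chi$. The next test yields $x_i+s+4$, and the other entries are shifted by two. This is operation 4.

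We now remove the spacing conditions. Let $\mathbf y=(y_1,\dots,y_n)$ be an integer vector that depends on some data, with $y_{i+1}-y_i$ bounded below uniformly in the data. A block *holds* $\mathbf y$ if its state is $\mathbf y+\mathbf o$, where the offset vector $\mathbf o$ does not depend on the data.

The offsets can be changed to any $\mathbf o'$ for which $\mathbf y+\mathbf o'$ is always strictly increasing. Indeed, add a common constant to $\mathbf o'$ so that $o_i'>o_i$ for all $i$. Then, for $i=n,n-1,\dots,1$, insert the new $i$th entry and delete the old one. In particular, we can take $o_i=iK$ for any large $K$.

Write $\mathbf y\to\mathbf y'$ if a sequence of blocks, independent of the data, leads from a block holding $\mathbf y$ to a block holding $\mathbf y'$. The offsets at both ends can be prescribed, so these transformations compose.

**Lemma 2.** *We can delete an entry, duplicate it, or add a constant to it. For adjacent entries $v,v'$ and any constant integer $h$, we also have*

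$$(v,v')\to(v,\ \max(v,v')),\tag{12}$$

$$(v,v')\to(v,\ v+[v'\le v+h],\ v,\ v').\tag{13}$$

*All other entries are unchanged.*

*Proof.* Adding a constant is a change of offsets. For the rest, take $o_i=iK$. Deletion and duplication are operations 1 and 2. Rule (12) is operation 3 with $s=K$. For (13), duplicate $v'$, restore the offsets $iK$, and apply operation 4 with $s=K+h-1$. All provisos hold for large $K$, because the differences are bounded below. ∎

A *row* with reference $v$ and bits $\phi_1,\dots,\phi_m$ is the list

$$\langle v;\boldsymbol\phi\rangle=(v,\ v+\phi_1,\ v,\ v+\phi_2,\ \dots,\ v+\phi_m,\ v).$$

A *cluster* is a list of consecutive entries $v+s_1,\dots,v+s_m$, where $s_1=0$ and the shape $\mathbf s$ ranges over a finite set.

**Lemma 3.** *(a) The bits of a row can be replaced by any Boolean functions of them.*

*(b) A cluster can be replaced by $v+F_1(\mathbf s),\dots,v+F_{m'}(\mathbf s)$, for any integer-valued functions $F_i$.*

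*Proof.* (a) Rule (13) with $h=0$ turns a bit $\phi$ into the two bits $\neg\phi,\phi$. With deletion, this gives negation and duplication. Deleting the reference between two adjacent bits and applying (12) gives their disjunction, and hence we also have conjunction. Constant bits come from duplicating the reference.

With $\nu=\neg(\phi\wedge\psi)$, these operations on neighbors give

$$(\phi,\psi)\to(\phi,\phi,\psi,\psi)\to(\phi,\nu,\nu,\psi)\to(\phi\wedge\nu,\ \nu\wedge\psi)\to\phi\oplus\psi.$$

The standard planar crossover [17] then exchanges two neighbors:

$$(\phi,\psi)\to(\phi,\ \phi\oplus\psi,\ \phi\oplus\psi,\ \psi)\to(\psi,\phi).$$

Thus every circuit can be evaluated.

(b) Apply (13) repeatedly between $v$ and $v+s_2$, once for each possible value $h$ of $s_2$, and then delete $v+s_2$. Treat the later entries in the same way. This *reads* the cluster into a row $\langle v;\boldsymbol\phi\rangle$ whose bits determine $\mathbf s$.

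Let $\chi$ be any $\{0,1\}$-valued function of $\mathbf s$. Form $\langle v;\chi,\boldsymbol\phi\rangle$ and delete its first entry. What remains is a cluster that begins with $v+\chi$, and its shape determines $\boldsymbol\phi$. Reading it and using (a) gives $\langle v+\chi;\boldsymbol\phi\rangle$. By repeating this and adding constants, we can move the reference by any integer-valued function of $\mathbf s$.

Move the reference to $v+F_1$ and duplicate it, leaving one copy to the left of the row. Do the same for $F_2,\dots,F_{m'}$, and then delete the row. Throughout, all these entries stay within a bounded distance of $v$, so the differences remain bounded below. ∎

We also need a *readout*. Suppose that $x_n=x_{n-1}+2+\chi$ with $\chi\in\{0,1\}$. Append three blocks, each with the tests $T(1),\dots,T(n-1)$. Give the middle block one more carrier, which is marked, with the test $T(n-1,n)$.

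By (7), this test is examined at $l\ge x_{n-1}+2$, where it holds exactly when $l<x_n$. So the marked carrier is lost if and only if $\chi=1$. In either case the third block has the state $(x_1,\dots,x_{n-1})$.

#### 3. Circuits and counter machines

*Proof of Theorem 2.* An initial block with $n$ tests $T(0)$ has the state $(1,\dots,n)$. A change of offsets turns this into any constant state.

We begin every later segment with a copy block, and we pad each segment with copy blocks so that its number of blocks is a multiple of six. By Lemma 1, its packets and lags then depend on what precedes it only through the length of the preceding block.

(a) Let $S$ produce $\langle0;0,\dots,0\rangle$, and let $U_i$ change the $i$th bit from $0$ to $1$. Let $P$ evaluate the circuit by Lemma 3(a), reduce the row to $(v,v+\chi)$ with $\chi$ the output, and apply the readout.

Including exchanges of neighbors, this takes $O(g^2)$ applications of Lemma 2 to rows of length $O(g)$. The spacing $K$ can be an absolute constant. Restoring the offsets after one application takes $O(g)$ blocks of length $O(g)$. The total is $O(g^4)$ packets.

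(b) Consider a head at an integer position $y$, with a state $q$ from a finite set of integers, between two walls $y_-\le y\le y_+$. In one step, the head senses whether $y=y_-$ and whether $y=y_+$. From this and $q$ it chooses a new state $q'$ and a displacement $y'-y$. At the same time, $y_+$ increases by one.

*The head can run the machine.* We use a prime-power encoding, as in Refs. [16, 18]. The state $q$ includes the current instruction and the width $y_+-y_-$ modulo 6.

At the start of a round, $y=y_-$ and the width is $w=2^a3^b7^c$, where $(a,b)$ are the counters. The residue of $w$ shows which counters are zero. It therefore determines the next instruction and the multiplier

$$M/M'\in\{14,\ 21,\ 7/2,\ 7/3,\ 7\}$$

that performs the present one. Here the fraction is in lowest terms, $M'$ divides $w$, and $M>2M'$.

The head moves by $+2$ per step until $y=y_+$. This takes $w$ steps, and the width becomes $2w$. It then moves by $-2M'$ at the end of every $M-2M'$ steps until $y=y_-$. This takes $w/M'$ such moves, and the width becomes

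$$2w+(M-2M')\,w/M'=Mw/M'.$$

A new round now begins. At the halting instruction, the head repeats rounds with multiplier 7. Hence the machine halts if and only if

$$\chi=[\,q\text{ is halting and }y=y_+\,]$$

equals $1$ at some step.

*One segment performs one step.* Let a block hold $(y_-,y,y+q,y_+)$. By Lemma 3(b), replace the middle pair by $(y,y,y+q,y)$. Apply (12) to $(y_-+1,y)$, and apply (13) with $h=0$ to $(y,y_+)$. This gives

$$\big(y_-,\ \ y+[y=y_-],\ y,\ y+q,\ y,\ y+[y=y_+],\ y,\ \ y_+\big).$$

The six middle entries form a cluster whose shape determines $q$ and both contact bits. By Lemma 3(b), replace them by $(y',\,y'+q',\,y+[q\text{ is halting}])$.

Duplicate $y_+$ and apply (12) to its first copy, using

$$\max\big(y+[q\text{ is halting}],\ y_+\big)=y_++\chi.$$

Delete the entry $y+[q\text{ is halting}]$, and apply Lemma 3(b) to the cluster $(y_++\chi,y_+)$. We obtain

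$$(y_-,\ y',\ y'+q',\ y_++1,\ y_++1+\chi).$$

Choose the last two offsets to differ by 2 and apply the readout. The marked packet is lost exactly when $\chi=1$, and the final block holds the next configuration. With the same offsets $iK$ at both ends, this is the segment $P$.

Let $S$ produce the initial configuration with width zero. Let $U$ be a step, without readout, in which the head stays at $y_-$ and only updates the residue. Then $SU^n$ sets the width to $n$, and each copy of $P$ performs one step. The block lengths are bounded independently of $n$, so Lemma 1 gives a common margin.

Taking a machine with an undecidable halting problem proves the last assertion. ∎

### C. Noise, finite layers and finite synaptic time

We now return to Eq. (2). As before, $A^l_k$ denotes the packets of the pulse model.

**Theorem 3.** *Let $p=3$, assume (4), and fix a two-counter machine. The segments of Theorem 2(b) can be chosen so that the following holds, with positive constants $\sigma_0,c,C,\omega$ independent of $n$.*

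*Let $\sigma\le\sigma_0$, $0<\alpha\le\infty$ and $T\ge1$, and let $L$ be an integer with $1\le L\le c\alpha$. With probability at least $1-CLTe^{-cN}$, for all $l\le L$, all $t_k\le T$ and all $\boldsymbol\eta$, the fraction of sublattice $\boldsymbol\eta$ on layer $l$ that fires in $[t_k,t_k+\omega]$ is at least $0.99$ if $\boldsymbol\eta\in A^l_k$, and at most $0.01$ otherwise. For $N=\infty$, this holds for all $T$.*

*Proof.* The main point is that a neuron disturbed by noise is brought back into step by its next primer, so errors do not accumulate.

Choose $\gamma>0$ smaller than the margin, than $\theta-\max(r,0)$, and than every $|\delta_j-\rho|$. Each of the eight sublattices belongs to the primer of at least one in any six consecutive blocks. So there is a $B$ such that every time interval of length $B$ contains, for each sublattice, one of its primers together with the preceding silence and the following time unit.

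For a signed measure $e$, let $\|e\|$ be the supremum of its total variation over intervals of unit length. For each neuron, define

$$Z(t)=\sigma\int_0^te^{-(t-s)}dW(s),\qquad Z^*(t)=\sup_{s\le t}e^{-(t-s)}|Z(s)|.$$

Call the neuron *quiet at* an integer $j\ge0$ if $Z^*(j+2)\le\zeta$. This event does not depend on its input.

**Claim.** The following holds for sufficiently small $\omega,\kappa,\zeta$. Let $0\le\omega'\le\omega$ and $J_k=[t_k,t_k+\omega']$. Suppose that a neuron of sublattice $\boldsymbol\eta$ on layer $l$ receives the current

$$I=\sum_k\sum_{\boldsymbol\xi\in A_k^{l-1}}(\boldsymbol\eta\cdot\boldsymbol\xi)\,\pi_{k,\boldsymbol\xi}+e,\qquad\|e\|\le\kappa,\tag{14}$$

where each $\pi_{k,\boldsymbol\xi}$ is a probability measure on $J_k$. If the neuron is quiet at $j$, it fires once in each window $J_k\subset[j-1,j+2]$ with $\boldsymbol\eta\in A^l_k$. It has no spike in $[j-1,j+2]$ outside the windows with $\boldsymbol\eta\in A^l_k$.

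To prove the claim, note that on a stretch without spikes or refractoriness,

$$V(t)=e^{-(t-s)}V(s)+\int_s^te^{-(t-u)}I(du)+Z(t)-e^{-(t-s)}Z(s).\tag{15}$$

For $t\in[j-B-1,j+2]$, the noise terms contribute at most $2e^{B+3}\zeta$, and $e$ contributes at most $2\kappa$. Call a quantity *small* if it tends to zero uniformly with $\omega,\kappa,\zeta$.

Choose a primer of $\boldsymbol\eta$ in $[j-B-1,j-1]$ as above. Equation (15), applied from the last restart, bounds the potential by $O(1)$ when the preceding silence begins. During the silence the neuron can fire only in the first time unit, and at most once. So when the primer arrives, the neuron is not refractory, and its potential is $O(\varepsilon)$ plus a small quantity. The constant in $O(\varepsilon)$ depends only on $\theta,r,\rho$. If $\varepsilon$ was chosen small enough, the neuron fires in the window of this primer. If $j-B-1<0$, we start from time $0$ instead.

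Now proceed through the subsequent packets. As long as the spikes agree with the pulse model, the restart times differ by at most $\omega$. Since $|\delta_j-\rho|>\gamma$, the same packets are ignored in both models. By (15), the potentials differ by a small quantity outside the windows and refractory periods, so no spike occurs there. Three cases remain inside a window that is not ignored.

- If the pulse model fires, the potential would end above $\theta+\gamma$ minus a small quantity. The neuron therefore fires, and only once, since $\omega<\rho$.
- If the pulse model does not fire at a carrier, the current from that carrier has one sign. The potential stays below $\theta-\gamma$ plus a small quantity.
- If the pulse model does not fire at a primer, the positive part of the current from that primer has mass at most $1$. The potential stays below $1+O(\varepsilon)$ plus a small quantity, which is less than $\theta$.

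This proves the claim.

Next fix a small $f>0$. Suppose that, on each layer $l\le L$, every sublattice has between $(1-f)N/8$ and $(1+f)N/8$ neurons. Suppose also that, for every $j$, at most $fN$ neurons of the layer are not quiet at $j$. We show by induction that (14) holds on layer $l$ with $\omega'=lh/\alpha$, for a suitable constant $h$, as long as $lh/\alpha\le\omega$.

By the claim, $8/N$ times the spike measure of sublattice $\boldsymbol\xi$ is a sum of probability measures, one on each window with $\boldsymbol\xi\in A^l_k$, plus an error of norm $O(f)$. Here we use that a neuron fires at most $1+1/\rho$ times per unit time. The cue itself has this form without error.

Cutting $K_\alpha$ off at $h/\alpha$ and renormalizing changes it by $2(1+h)e^{-h}$ in total variation. Convolution with a measure of total variation $v$ multiplies $\|\cdot\|$ by at most $v$. The next layer therefore satisfies (14), with windows longer by $h/\alpha$ and with

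$$\|e\|=O\big(f+(1+h)e^{-h}\big).$$

We choose $h$ large and $f$ small, so that this is at most $\kappa$ and the stated fractions hold. The induction then closes for $L\le\omega\alpha/h$.

It remains to estimate the probability of the two suppositions. The expected supremum of $|Z|$ over a unit interval is $O(\sigma)$. Summing over such intervals gives $\mathbb E Z^*(t)=O(\sigma)$, uniformly in $t$. For small $\sigma_0$, a neuron thus fails to be quiet at $j$ with probability at most $f/2$. This settles the case $N=\infty$.

For finite $N$, causality lets us switch the noise off after time $\lceil T\rceil+2$. After that time $Z^*$ decreases, so only $O(T)$ values of $j$ need to be checked. Hoeffding's inequality and a union bound over layers, sublattices and these $j$ give the stated probability. ∎

With instantaneous synapses, undecidability therefore holds for the Fokker–Planck dynamics at each fixed noise level $\sigma\le\sigma_0$. The machine halts exactly when, on some layer, fewer than half of the neurons of some marked packet fire.

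For finite networks, note from (7) that a lost carrier is lost on layer 1 or one layer after some earlier carrier. The fate of the first $k$ packets is thus settled within $k$ layers. Under the same weak noise, it is reproduced with high probability by layers of $O(\log k)$ neurons and synapses with $\alpha=O(k)$.

## V. Summary and Discussion

We have studied what successive pulse packets can compute in a layered Hebbian network. In the pulse model with at most two patterns, every eventually periodic cue with a margin produces a response that can be described completely. With three patterns and condition (4), the same type of cue runs an arbitrary program. The loss of channel independence noted in Ref. [5] is therefore the point at which the loss problem becomes undecidable.

In a layered network of binary neurons with the same three patterns, successive volleys do not interact. For $N=\infty$, each volley follows a fixed map on the $2^8$ sets of sublattices. The LIF network has the same couplings, but the potential left by one packet affects the next. This is enough for universality, although each packet in our construction changes at most once. It also gives one answer to the question of Ref. [6]: the interaction of packets can process information in a fully general way, with no change to the synapses.

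The results concern computational power and predictability, and we do not propose the construction as a cortical mechanism. Its margin is exponentially small in the block length, so the admissible noise and timing errors are far below physiological values. At a fixed finite $\alpha$, packets travel at different speeds, and we have proved the simulation only to a depth proportional to $\alpha$. Whether the loss of packets is undecidable at fixed finite $\alpha$, or outside the range (4), remains open.

## References

1. M. Abeles, *Corticonics* (Cambridge University Press, 1991).
2. M. Diesmann, M.-O. Gewaltig and A. Aertsen, Nature **402**, 529 (1999).
3. H. Câteau and T. Fukai, Neural Netw. **14**, 675 (2001).
4. E. Bienenstock, Network **6**, 179 (1995).
5. K. Ishibashi, K. Hamaguchi and M. Okada, J. Phys. Soc. Jpn. **75**, 114803 (2006); arXiv:q-bio/0605022.
6. K. Ishibashi, K. Hamaguchi and M. Okada, *Sparse and dense encoding in layered associative network of spiking neurons*, arXiv:0705.2491.
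7. W. Maass, Neural Comput. **8**, 1 (1996).
8. P. Date, C. Schuman, B. Kay and T. Potok, *Neuromorphic computing is Turing-complete*, arXiv:2104.13983.
9. J. Šíma and P. Orponen, Neural Comput. **15**, 693 (2003).
10. J. Cabessa and A. Tchaptchet, Neural Netw. **126**, 312 (2020).
11. M. Dabagia, C. H. Papadimitriou and S. S. Vempala, Neural Comput. **37**, 193 (2025).
12. A. Madhavan, T. Sherwood and D. Strukov, *Race logic*, in Proc. 41st International Symposium on Computer Architecture (2014).
13. N. Ollinger and G. Theyssier, *Freezing, bounded-change and convergent cellular automata*, arXiv:1908.06751, extending earlier work with E. Goles.
14. N. Brunel, J. Comput. Neurosci. **8**, 183 (2000).
15. M. Presburger, in *Comptes Rendus du I Congrès des Mathématiciens des Pays Slaves* (Warsaw, 1929), p. 92.
16. M. Minsky, *Computation: Finite and Infinite Machines* (Prentice-Hall, 1967), Chap. 14.
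17. W. F. McColl, IEEE Trans. Comput. **C-30**, 223 (1981).
18. J. H. Conway, *Unpredictable iterations*, in Proc. Number Theory Conference (Boulder, 1972), p. 49.
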